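# The exact stability boundary of the data-driven extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven extreme value distribution (DDEVD) estimates the law of a block maximum from $m$ blocks of $n$ observations, with one kernel bandwidth per block. Sandbichler and Hell gave the stability law $m<Cn^{1+\gamma/2}$ for a quadratic approximation of its mean integrated squared error, where $\gamma$ is the extreme value index. We treat the error itself, for the Gaussian kernel. In the Gumbel domain, under a second-order condition, we prove the sharp boundary $m(\alpha\gamma_n+\beta/n)=1$, where $\gamma_n$ is the penultimate index and $\alpha,\beta$ are explicit. For normal data the restriction on $m$ disappears: once $n$ is large, the error has a unique, non-degenerate global minimiser for every $m$. The same holds for all sufficiently small negative $\gamma$. For $0<\gamma<1$, equal bandwidths are unstable for every $m\ge2$, and we determine the globally optimal unequal bandwidths.

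**Keywords:** extreme value theory, metastatistics, bandwidth selection, penultimate approximation

Design values for floods, loads and material defects are quantiles of a maximum, and they often have to be read from a short record. Metastatistical methods [3] use the whole record, by estimating the distribution of an ordinary event and raising it to the block size. The DDEVD of Sandbichler and Hell [1, 2] does this with a kernel estimate in each of $m$ blocks and averages the results. Its user must choose $m$ bandwidths, and needs to know when that problem has a stable solution.

The main theorem of [1] (Theorem 2.3 of [2]) addresses this question. The mean integrated squared error (MISE) is expanded to second order at zero bandwidth, and the coefficients are evaluated by a normal approximation. For $\gamma>-1/2$, the resulting Hessian is stated to be positive definite when $m<Cn^{1+\gamma/2}$, up to logarithmic corrections if $\gamma=0$.

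That criterion does not transfer to the true error. The number of observations near the block maximum is of order one, which is the effect that defeats the bootstrap for maxima [5]. The optimal bandwidth also turns out to be too large for an expansion at zero. Moriyama's theory of powers of a kernel estimator [4] does not apply either, since it needs an exponent of smaller order than the sample size.

Here we derive the stability law for the exact MISE at its actual optimum, uniformly in the number of blocks. We also identify global minimisers, which a Hessian criterion alone cannot do.

## Results

We call $(m,n)$ *stable* if the exact MISE has a positive definite Hessian at the best common bandwidth. We call it *globally stable* if this point is also the only minimiser among all bandwidth vectors. Definitions are in Methods, and formal statements and proofs are in the Supplementary Information (SI).

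### A sharp boundary for light tails

In the Gumbel domain, stability is decided by the penultimate index $\gamma_n$, the derivative of the reciprocal hazard rate at the $(1-1/n)$-quantile [6, 7]. Theorem S4.1 gives the law
$$
m\Big(\alpha\gamma_n+\frac{\beta}{n}\Big)<1. \tag{1}
$$
Beyond this boundary the best common bandwidth is a saddle point. The table combines (1) with our results for the other two domains. It refers to large $n$, and its first three boundaries are exact up to a factor $1+o(1)$.

| Base distribution | Order of the boundary in [1] | Stable range for the exact MISE |
|---|---|---|
| Exponential | $n$, up to logarithms | $m<n/\beta\approx4.1\,n$ |
| Gamma, shape $k<1$ | $n$, up to logarithms | $m<(\log n)^2/((1-k)\alpha)$ |
| Weibull, shape $k<1$ | $n$, up to logarithms | $m<k\log n/((1-k)\alpha)$ |
| Normal; gamma or Weibull with $k>1$ | $n$, up to logarithms | every $m$ |
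| Any law with $-\gamma_0<\gamma<0$ | $n^{1+\gamma/2}$ | every $m$ |
| Any law with $0<\gamma<1$ | $n^{1+\gamma/2}$ | no $m\ge2$ |

Here $\gamma_0>0$ is an absolute constant. In the rows marked "every $m$", stability is global. In the first three rows it is global up to a fixed fraction of the boundary.

Let $a_n$ be the scale of the block maximum. In the Gumbel case, as $m,n\to\infty$, the best common bandwidth is asymptotic to $\eta_*a_n$, with a universal constant $\eta_*\approx0.735$.

### Heavy tails call for unequal bandwidths

For $0<\gamma<1$ we solve the full optimisation, with no smoothness assumption (Theorem S5.2). Put $p=1-1/e$. For fixed $m$, the $k$-th smallest optimal bandwidth satisfies
$$
h_{(k)}\sim\frac{a_n\,\zeta_k^{-\gamma}}{\sqrt{2\log n}},\qquad\text{where } \zeta_k>0 \text{ solves }\ e^{p^2\zeta}+2(k-1)=2m\,e^{-\zeta/e}. \tag{2}
$$
As $m$ grows, the rescaled optimal bandwidths follow a Fréchet law and the error is $o(a_n)$. No common bandwidth achieves this.

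### Bounded tails and the limits of tuning

For $-\gamma_0<\gamma<0$ and large $n$, the optimisation is globally stable for every $m$. Stability does not imply accuracy, however. For every $\gamma<0$ the error stays above a fixed multiple of $a_n$, whatever the number of blocks and the bandwidths (Theorem S6.1).

## Discussion

For the exact error, the order $n^{1+\gamma/2}$ is right for exponential data, where we obtain the constant. It is too restrictive for normal data, and too generous for stretched-exponential and Pareto data. The phase diagrams in [1] evaluate the approximate Hessian, about whose sign we make no claim.

The sign of $\gamma_n$ matters because unequal bandwidths spread out the mean of the estimator. This reduces the remaining bias when $\gamma_n>0$, and the gain eventually outweighs a variance cost of order $1/m$.

The results have limits. They concern deterministic bandwidths, equal block sizes and the Gaussian kernel, which is the kernel used in the applications of [1]. The Gumbel condition excludes the log-normal law. The constant $\gamma_0$ is not explicit, and for $\gamma\le-\gamma_0$ we prove inconsistency but leave the sign of the Hessian open. The restriction $\gamma<1$ omits only the borderline $\gamma=1$ with finite upper mean. For $\gamma>1$, and for the Cauchy law, the exact MISE is infinite at every bandwidth (Lemma S1.1).

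## Methods

### The estimator and its exact error

Let $X_{il}$, $i\le m$, $l\le n$, be independent copies of $X$, which has distribution function $F$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar F=1-F$, $\bar\Phi=1-\Phi$. Fix $q\in(0,1)$. As in [1], define
$$
\hat F_{\mathbf h}(y)=\frac1m\sum_{i=1}^m\Big(\frac1n\sum_{l=1}^n\Phi\Big(\frac{y-X_{il}}{h_i}\Big)\Big)^n,\qquad
R(\mathbf h)=\mathbb E\int_{F^{-1}(q)}^\infty\big(\hat F_{\mathbf h}(y)-F(y)^n\big)^2dy .
$$
We allow $\mathbf h\in[0,\infty)^m$, where zero bandwidth means the empirical distribution function.

### Stability criterion

A *best common bandwidth* is a minimiser $h^\circ$ of $h\mapsto R(h\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Suppose every such $h^\circ$ is positive. The pair $(m,n)$ is

- *stable* if the Hessian of $R$ at each $h^\circ\mathbf 1$ is positive definite;
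- *unstable* if each of these Hessians has a negative eigenvalue;
- *globally stable* if it is stable and $h^\circ\mathbf 1$ is the only minimiser of $R$.

For equal blocks, the critical point of the quadratic in [1] also has equal entries. Stability is therefore the criterion of [1], applied to $R$ in place of that quadratic.

### Tail conditions

Put $H(s)=F^{-1}(1-e^{-s})$. In the Gumbel domain we use a second-order condition of von Mises type (compare [8]).

**Condition G.** For large $s$, $H$ is $C^2$ with $H'>0$, and $g=H''/H'$ satisfies $g(s)=o(s^{-1/2})$. Moreover, either $g$ vanishes for large $s$, in which case we set $\rho=0$, or there is $\rho\le0$ with $g(s+r)/g(s)\to e^{\rho r}$ for all real $r$.

Under Condition G, put
$$
b_n=H(\log n),\quad a_n=H'(\log n),\quad \gamma_n=g(\log n),\quad \varepsilon_n=|\gamma_n|+1/n .
$$
Note that $g=(\bar F/F')'\circ H$. The Weibull law has $g(s)=(1/k-1)/s$, the gamma law with $k\ne1$ has $g(s)\sim(1-k)/s^2$, and the normal law has $g(s)\sim-1/(2s)$. All satisfy Condition G with $\rho=0$.

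For $\gamma>0$, put $b_n=0$ and $a_n=F^{-1}(1-1/n)$. For $\gamma<0$, with upper endpoint $y^*$, put $b_n=F^{-1}(1-1/n)$ and $a_n=|\gamma|(y^*-b_n)$.

### The constants

For $w>0$ and $\eta\ge0$ let
$$
\phi_w(u)=w\phi(u)e^{-w\bar\Phi(u)},\quad c_w(\eta)=\int e^{\eta u}\phi_w(u)\,du,\quad t=\log c_1,\quad v=\log\frac{2c_1}{c_2}.
$$
By Lemma S2.1, $t$ increases from $\log p<0$ to $\infty$. We may therefore use $t$ as the variable, and we write $v_t,v_{tt}$ for derivatives with respect to it. Let $\eta_*$ solve $c_1(\eta_*)=1$, and put
$$
\tau=v_{tt}\big|_{t=0},\qquad \dot c=\partial_wc_w(\eta_*)\big|_{w=1}=\int\Phi(u)e^{\eta_*u}\phi_1(u)\,du,\qquad K_\rho=\frac{c_1((1-\rho)\eta_*)-1}{|\rho|},
$$
with $K_0=\eta_*c_1'(\eta_*)$. The constants in (1) are
$$
\alpha=\frac{2^\rho\,\Gamma(2-\rho)K_\rho}{4\tau},\qquad \beta=\frac{\dot c^{\,2}}{8\tau}.
$$
Both are positive by Lemma S2.1. Quadrature gives $\eta_*\approx0.735$, $v(\eta_*)\approx0.22$, $\beta\approx0.24$ and, for $\rho=0$, $\alpha\approx0.59$. These four values are not used in the proofs.

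# Supplementary Information

Unindexed $c,C$ denote positive constants independent of $m$ and $n$. We use the following standard facts.

- If $f>0$ is regularly varying with index $a$, then $f(\lambda u)/f(u)\to\lambda^a$ locally uniformly. For each $\epsilon>0$ and all large $u,u'$, Potter's bound $f(u')/f(u)\le2\max\{(u'/u)^{a+\epsilon},(u'/u)^{a-\epsilon}\}$ holds [11, Theorems 1.5.2 and 1.5.6].
- If $\gamma>0$, then $\bar F$ is regularly varying with index $-1/\gamma$. If $\gamma<0$, then $\bar F(y^*-1/u)$ is regularly varying with index $1/\gamma$. In both cases $n\bar F(F^{-1}(1-1/n))\to1$ and $a_n=n^{\gamma+o(1)}$ [10, Section 1.2].

## S1 The Exact MISE and Its Hessian

### S1.1 One block

Use the coordinates $y=b_n+a_nx$ and $h=a_n\eta$. The range of integration becomes $I_n=[x_n,\infty)$, and norms and inner products refer to $L^2(I_n)$. Put
$$
z_n(x)=n\bar F(y),\quad G_n=(1-z_n/n)^n,\quad U_l=\frac{y-X_{1l}}h,\quad S=\sum_l\bar\Phi(U_l),\quad P=(1-S/n)^n .
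$$
For $h=0$, $S$ counts the observations above $y$. Define
$$
\mu_j(x,\eta)=\mathbb EP^j\quad(j=1,2),\qquad V(\eta)=\int_{I_n}(\mu_2-\mu_1^2)\,dx .
$$
Since $1-e^{-w\bar\Phi(U)}=\int_U^\infty\phi_w$, Fubini's theorem gives
$$
\mathbb Ee^{-wS}=(1-\Lambda_w/n)^n,\qquad \Lambda_w=\int z_n(x-\eta u)\phi_w(u)\,du. \tag{3}
$$
Similarly, $\mathbb ES=\int z_n(x-\eta u)\phi(u)\,du$. As $z_n$ is non-increasing, for every real $u$ we have
$$
\Lambda_w\ge z_n(x-\eta u)\big(1-e^{-w\bar\Phi(u)}\big),\qquad \mu_j\le e^{-\Lambda_1},\qquad 1-\mu_j\le2\,\mathbb ES. \tag{4}
$$

For $h>0$, let $\mathcal D=\eta\,\partial_\eta$, $\omega(u)=(1+|u|^3)\phi(u)$ and $\Omega=\sum_l\omega(U_l)$. Then
$$
\mathcal DS=\sum_lU_l\phi(U_l),\qquad \mathcal D^2S=\sum_l(U_l^3-U_l)\phi(U_l). \tag{5}
$$
Both sums are $O(\Omega)$. The Cauchy–Schwarz inequality and $\phi(u)\le(1+|u|)\bar\Phi(u)$ give $(\mathcal DS)^2\le CS\Omega$.

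For $n\ge8$, the function $(1-S/n)^{jn}$ of $S\in[0,n]$ and its first two derivatives are $O(e^{-S/2})$. They differ from those of $e^{-jS}$ by $O(n^{-1}e^{-S/2})$. Hence, for $k=1,2$,
$$
|P^j-e^{-jS}|\le C/n,\qquad |\mathcal D^kP^j|+n\,|\mathcal D^k(P^j-e^{-jS})|\le C\,\Omega e^{-S/4}. \tag{6}
$$

### S1.2 Reduction to one variable

The eigenvalue structure below is that of [2, Lemma 2.1]. Certifying a global optimum by a function of one variable follows the idea of the equivalence theorem of optimal design [9].

**Lemma S1.1.** *If $\mathbb EX^+=\infty$, then $R\equiv\infty$. Otherwise $R$ is finite, is $C^2$ on $(0,\infty)^m$, and attains its minimum both on $[0,\infty)^m$ and on the diagonal. In that case, let $a_n\eta^\circ>0$ be a best common bandwidth and put*
$$
B=\mu_1(\cdot,\eta^\circ)-G_n,\qquad \psi_n(\eta)=2m\langle B,\mu_1(\cdot,\eta)\rangle+V(\eta).
$$
*Then $\psi_n'(\eta^\circ)=0$. The Hessian at $a_n\eta^\circ\mathbf 1$ is positive definite if $\psi_n''(\eta^\circ)>0$, and has a negative eigenvalue if $\psi_n''(\eta^\circ)<0$ and $m\ge2$. If $\eta^\circ$ is the only minimiser of $\psi_n$ on $[0,\infty)$, then $a_n\eta^\circ\mathbf 1$ is the only minimiser of $R$.*

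*Proof.* If $X_{11}>y$, then $P\le e^{-1/2}$. For large $y$ the mean squared error is therefore at least $c\bar F(y)/m^2$, which proves the first claim.

Let $\mathbb EX^+<\infty$. Finiteness follows from (4), and the Gaussian decay in (5) justifies differentiating twice under the integrals. By Fatou's lemma, $R$ is lower semicontinuous. If $h_i\to\infty$, the $i$-th block term tends to $2^{-n}$, so Fatou's lemma also gives $R\to\infty$. The minima therefore exist.

Independence of the blocks gives
$$
R/a_n=\Big\|\frac1m\sum_i\mu_1(\cdot,\eta_i)-G_n\Big\|^2+\frac1{m^2}\sum_iV(\eta_i).
$$
Expanding the square, we obtain
$$
\frac{m^2}{a_n}\big(R(\mathbf h)-R(a_n\eta^\circ\mathbf 1)\big)=\Big\|\sum_i\big(\mu_1(\cdot,\eta_i)-\mu_1(\cdot,\eta^\circ)\big)\Big\|^2+\sum_i\big(\psi_n(\eta_i)-\psi_n(\eta^\circ)\big).
$$
At $\eta^\circ\mathbf 1$ the right side has gradient $\psi_n'(\eta^\circ)\mathbf 1$ and Hessian $2\|\partial_\eta\mu_1\|^2\mathbf 1\mathbf 1^{\mathsf T}+\psi_n''(\eta^\circ)\mathbf I$. The remaining claims follow. ∎

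## S2 An Inequality for the Gaussian Kernel

**Lemma S2.1.** *As $\eta$ runs from $0$ to $\infty$, $t$ increases from $\log p$ to $\infty$ with $t'>0$, and $v$ decreases to $0$ with $v'<0$. Moreover*
$$
v_{tt}>\tfrac12\big(|v_t|+v_t^2\big). \tag{7}
$$

*Proof.* Let $Z\sim N(\eta,1)$ and $Y\sim N(\eta/2,1/2)$, and put
$$
M_j=\mathbb Ee^{-j\bar\Phi(Z)},\quad N_j=\mathbb Ee^{-j\bar\Phi(Y)},\quad f_j=\frac{\mathbb E[\phi(Y)e^{-j\bar\Phi(Y)}]}{N_j},\quad d_j=\frac{M_j'}{M_j}.
$$
Completing squares gives $c_j=je^{\eta^2/2}M_j$ and $M_j'=je^{-\eta^2/4}N_j/(2\sqrt\pi)$. Thus $v=\log(M_1/M_2)\to0$ and $T:=t'=\eta+d_1>0$. Also
$$
d_j'=d_j\big(-\eta/2+jf_j/2-d_j\big)\qquad(j=1,2). \tag{8}
$$

*Bounds on $d_j$ and $f_j$.* Put $A=\Phi-\frac12$, and tilt a law $N(\mu,\sigma^2)$ with $\mu\ge0$ by $e^{-w\bar\Phi}$, $w\ge0$. The absolute value then has density proportional to $e^{-y^2/(2\sigma^2)}\cosh(\mu y/\sigma^2+wA(y))$. The logarithmic derivative of this expression in $w$ is $A(y)\tanh(\mu y/\sigma^2+wA(y))$, which increases in $y\ge0$. Since $\phi$ decreases there, the tilted mean of $\phi$ is non-increasing in $w$. With $a=\eta/\sqrt6$, it follows that
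$$
d_1\le\mathbb E\phi(Z)\le\frac1{2\sqrt\pi},\qquad f_2\le f_1\le f_0=\sqrt{2/3}\,\phi(a)<0.326 .
$$
Put $b=a\phi(a)$. Then $b\le A(a)$, $\eta f_0=2b$ and $d_1f_0<0.092$. By $M_1\ge M_2$ and Jensen's inequality,
$$
r:=\frac{d_2}{d_1}\ge\frac{2N_2}{N_1}\ge2N_1\ge2e^{-\bar\Phi(a)}\ge1.213\,(1+A(a)).
$$
In particular $\Delta:=-v'=d_2-d_1>0$. Define
$$
E=f_0\,\frac{r-1/2}{r-1}\le f_0\Big(1+\frac1{0.426+2.426\,b}\Big).
$$

*Reduction.* From (8) we get $v''\ge\Delta(\eta/2+d_1+d_2-E)$ and $T'\ge1-d_1T$. Therefore
$$
\frac{T^2}{\Delta}\Big(v_{tt}-\frac{|v_t|+v_t^2}2\Big)=\frac{v''}\Delta+\frac{T'}T-\frac T2-\frac\Delta2\ \ge\ \frac1T+\frac{d_2}2-E .
$$
It remains to show that $TE<1+d_2T/2$.

*Case $a\le1/2$.* Here $b<0.177$, and
$$
TE\le(2b+0.092)\Big(1+\frac1{0.426+2.426\,b}\Big).
$$
The right side increases in $b$ and is below $0.97$ at $b=0.177$.

*Case $a>1/2$.* Since $b\le\phi(1)<0.242$, we have in the same way $\eta E\le2b\,(1+1/(0.426+2.426\,b))<0.97$. Also $A(a)>0.19$, so $r>1.44$ and $E<0.7$. As $T>1.2$, we get $E<rT/2$, that is, $d_1E<d_2T/2$. Adding the bounds on $\eta E$ and $d_1E$ finishes the proof. ∎

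**Corollary S2.2.** *Regard $v$ as a function of $t\in[\log p,\infty]$, with $v(\infty)=0$. Fix $t_0\in[0,\infty)$ and put $u=|v_t(t_0)|$ and $\sigma=\tanh((t-t_0)/2)$. For $t\ne t_0$ we have $1+u\sigma>0$ and*
$$
v(t_0)-v(t)<2\log(1+u\sigma). \tag{9}
$$

*Proof.* Let $f=e^{-v/2}$ and $w=e^{-(t-t_0)/2}$. By (7),
$$
f_{ww}=-2w^{-2}f\cdot\big(v_{tt}+v_t/2-v_t^2/2\big)<0 .
$$
The tangent at $w=1$ gives $f(t)/f(t_0)<1+u(1-w)$ for $w\neq1$, including $w=0$. Finally, $\sigma-(1-w)=w(1-w)^2/(1+w^2)\ge0$. ∎

## S3 Asymptotic Expansion in the Gumbel Domain

### S3.1 The tail function

Put $\Psi(x)=\int_0^x(x-r)e^{\rho r}dr$. Let $W_\delta(x)=(1+x)^{-2}$ for $x\ge0$ and $W_\delta(x)=e^{\delta x^2}$ for $x<0$.

**Lemma S3.1.** *Condition G implies the following.*

- **(T1)** *$\varepsilon_n\to0$, and $z_n(x)=e^{-x}(1+\gamma_n\Psi(x))+o(\varepsilon_n)$ for each $x$.*
- **(T2)** *For each $\delta>0$ and all large $n$, $|z_n(x)-e^{-x}|\le C_\delta\,\varepsilon_nW_\delta(x)$ on $\mathbb R$.*
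- **(T3)** *$x_n\to-\infty$, and $z_n(x)\ge c|x|^3$ on $[x_n,0]$ for large $n$.*

*Proof.* Put $s=\log n$ and $\bar g=\max\{2/s,\ \sup_{u\ge s/2}|g(u)|\}=o(s^{-1/2})$. For $r\ge-s/2$ let
$$
\chi(r)=\frac{H(s+r)-H(s)}{H'(s)}=\int_0^r\exp\Big(\int_0^ug(s+w)\,dw\Big)du .
$$
Then $z_n(\chi(r))=e^{-r}$. Locally uniformly, $\chi(r)=r+\gamma_n\Psi(r)+o(\varepsilon_n)$, and inversion gives (T1).

For large $n$ we have $\bar g\le1/20$. Potter's bound for $|g(\log u)|$ gives $|g(s+r)|\le2|\gamma_n|e^{\rho r+|r|/20}$. Hence $|\chi(r)|\le20e^{|r|/20}$, and
$$
|\chi(r)-r|\le C|\gamma_n|\,re^{r/10}\quad(r\ge0),\qquad |\chi(r)-r|\le C|\gamma_n|e^{C|r|}\quad(-s/2\le r\le0).
$$
For (T2), put $r=-\log z_n(x)$, possibly infinite, and distinguish four cases.

1. Let $x\ge0$ and $r\le2x$. Then $x=\chi(r)$, and $|z_n(x)-e^{-x}|\le|x-r|e^{-r/2}\le C|\gamma_n|e^{-r/3}\le C|\gamma_n|(1+x)^{-2}$.
2. Let $x>0$ and $r>2x$. Then $\chi(2x)<x$, which forces $1\le C|\gamma_n|e^{x/5}$. So $|z_n(x)-e^{-x}|\le e^{-x}\le C|\gamma_n|e^{-4x/5}$.
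3. Let $-1/(2\bar g)\le x<0$. Since $|\chi(u)|\ge|u|/2$ on $[-1/\bar g,0]$, we have $x=\chi(r)$ with $|r|\le2|x|$. So $|z_n(x)-e^{-x}|\le C|\gamma_n|e^{C|x|}$.
4. Let $x<-1/(2\bar g)$. Then $\log n\le4\bar g^2s\,x^2=o(1)x^2$. So $|z_n(x)-e^{-x}|\le n+e^{|x|}\le C_\delta n^{-1}e^{\delta x^2}$.

For (T3), note that $x_n\le\chi(-s/2)\to-\infty$. On $[\chi(-s/2),0]$ the lower bound follows from $|\chi(r)|\le20e^{|r|/20}$. On $[x_n,\chi(-s/2)]$ we have $z_n\ge\sqrt n$, while $|x_n|\le n^{o(1)}$ because $\log H'(s)=o(s)$. ∎

Only (T1)–(T3), with $\varepsilon_n=|\gamma_n|+1/n$, are used until the end of Section S4. In particular, $n$ may run through a subsequence, and $F$ and $q$ may vary with $n$. In these sections we write $z=e^{-x}$.

### S3.2 Bias and variance

**Lemma S3.2.** *Assume (T1)–(T3) and fix $L>1$.*

*(i) Let $k=0$ and $\eta\in[0,L]$, or let $k\in\{1,2\}$ and $\eta\in[1/L,L]$. For each $x$, $\partial_\eta^k\mu_j\to\partial_\eta^ke^{-c_j(\eta)z}$ uniformly in $\eta$. On $I_n$,*
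$$
\big|\partial_\eta^k(\mu_j-1_{x\ge0})\big|+\big|G_n-1_{x\ge0}\big|\le C(1+|x|)^{-2}.
$$

*(ii) If $\eta_n\to\infty$, then $\mu_1(x,\eta_n)\to0$ for each $x$.*

*(iii) There are constants $A_1,A_2$ such that, in $L^1(I_n)$ and in $L^2(I_n)$,*
$$
\mu_1(\cdot,\eta_*)-G_n=\Big(\gamma_n\big(K_\rho\Psi'(x)+A_1\big)-\frac{\dot c^{\,2}z+A_2}{2n}\Big)ze^{-z}+o(\varepsilon_n).
$$

*Proof.* (i) Write $W=W_1$ and take $\delta=1/(8L^2)$. The inequality $W_\delta(x-r)\le(1+|r|)^2e^{2\delta r^2}W(x)$ gives
$$
\int W_\delta(x-\eta u)(1+u^4)\phi(u)\,du\le CW(x)\qquad(\eta\le L). \tag{10}
$$
To differentiate $\Lambda_j$, write it as $\int z_n(x-r)\eta^{-1}\phi_j(r/\eta)\,dr$. Its first two derivatives then have the form (3), with kernels bounded by $C(1+u^4)\phi(u)$. Also $\mathbb E\Omega\le\int z_n(x-\eta u)|\omega'(u)|\,du$. By (T2) and (10),
$$
|\partial_\eta^k(\Lambda_j-c_jz)|\le C\varepsilon_nW,\qquad |\partial_\eta^k\Lambda_j|+\mathbb ES+\mathbb E\Omega\le CW .
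$$
Taking $u=0$ in (4) gives $(1-\Lambda_w/n)^{n-2}\le e^{-cz_n}$ for $w\ge1/4$. By independence,
$$
\mathbb E\big[(S+\Omega)e^{-S/4}\big]\le CWe^{-cz_n}. \tag{11}
$$
Now write $\mu_j=(1-\Lambda_j/n)^n+\mathbb E(P^j-e^{-jS})$ and use (6). This gives the convergence, and bounds the derivatives of orders one and two by $C(W+W^2)e^{-cz_n}$. By (T3), that is at most $C(1+|x|)^{-2}$ on $I_n$. The undifferentiated bounds follow from (4), $G_n\le e^{-z_n}$ and $1-G_n\le z_n$.

(ii) Take $u=1$ in (4), and note that $z_n(x-\eta_n)\to\infty$.

(iii) Uniformly for $S\in[0,n]$,
$$
P=e^{-S}-\frac{S^2e^{-S}}{2n}+O\big(n^{-2}Se^{-S/2}\big).
$$
Differentiating (3) twice in $w$ gives $\mathbb E[S^2e^{-S}]\to(\dot c^{\,2}z+A_2)ze^{-z}$. This term and the remainder are dominated by means of (11).

Next, $\mathbb Ee^{-S}-G_n=-(\Lambda_1-z_n)(1-\zeta/n)^{n-1}$ for some $\zeta$ between $\Lambda_1$ and $z_n$. The last factor tends to $e^{-z}$ and is at most $e^{-cz_n}$. Because $c_1(\eta_*)=1$, (T2) and (10) give $|\Lambda_1-z_n|\le C\varepsilon_nW$. By (T1) and dominated convergence,
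$$
\Lambda_1-z_n=\gamma_nzJ(x)+o(\varepsilon_n),\qquad J(x)=\int\Psi(x-\eta_*u)e^{\eta_*u}\phi_1(u)\,du-\Psi(x).
$$
Here $\Psi'(x)=(e^{\rho x}-1)/\rho$, read as $x$ if $\rho=0$. So $J'(x)=-K_\rho e^{\rho x}$ and $J=J(0)-K_\rho\Psi'$. Dominated convergence in $x$ completes the proof. ∎

## S4 Stability in the Gumbel Domain

Write $\gamma_n^\pm=\max(\pm\gamma_n,0)$.

**Theorem S4.1 (Exact stability law).** *Assume Condition G, or more generally (T1)–(T3).*

*(a) For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $m$, the pair $(m,n)$ is*
$$
\text{stable if }\ m\Big(\alpha\gamma_n+\frac\beta n+\delta\varepsilon_n\Big)\le1,\qquad
\text{unstable if }\ m\Big(\alpha\gamma_n+\frac\beta n-\delta\varepsilon_n\Big)\ge1 .
$$

*(b) There is $\kappa>0$, depending only on $\rho$, such that for all large $n$ the pair $(m,n)$ is globally stable whenever*
$$
m(\gamma_n^++1/n)\le\kappa\,(1+m\gamma_n^-).
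$$
*If $n\gamma_n\to-\infty$, this covers every $m$.*

*(c) If $m,n\to\infty$ at any relative speed, then $h^\circ/a_n\to\eta_*$ and*
$$
\frac{R(h^\circ\mathbf 1)}{a_n}=\frac{v(\eta_*)+o(1)}m+O(\varepsilon_n^2).
$$

*Proof.* Take any sequence of pairs $(m,n)$ with $n\to\infty$ that satisfies the relevant hypothesis, and any best common bandwidths $a_n\eta^\circ$. It suffices to prove each conclusion along a subsequence. We may therefore assume that $m$ is constant or tends to infinity.

*Step 1: location of the optimum.* We use Frullani's formula $\int_{\mathbb R}(e^{-az}-e^{-bz})\,dx=\log(b/a)$. Together with Lemma S3.2(i), it gives $V\to v$ uniformly on bounded sets, and in $C^2$ on compact subsets of $(0,\infty)$. It also gives, uniformly for bounded $\eta$,
$$
R(a_n\eta\mathbf 1)/a_n=2\log\cosh(t/2)+v/m+o(1).
$$
If $\eta_n\to\infty$, the left side tends to infinity, by Lemma S3.2(ii) and Fatou's lemma. Hence $\eta^\circ$ is bounded.

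If $m\to\infty$, it follows that $\eta^\circ\to\eta_*$. If $m$ is constant, the limit function is strictly convex in $t$ by (7), and decreasing at $t=0$. Then $t(\eta^\circ)\to t_m>0$, where
$$
m\xi_m=|v_t(t_m)|,\qquad \xi_m:=\tanh(t_m/2). \tag{12}
$$

*Step 2: passage to a limit function.* In each case we find $N_n>0$ such that $1/N_n\to\lambda_0$ and $mB/N_n\to B_\infty$ in $L^1$. Put
$$
\psi=\lambda_0v+2\int_{\mathbb R}B_\infty e^{-c_1z}\,dx .
$$
This function is continuous on $[0,\infty]$ and vanishes at $\eta=\infty$. By Lemma S3.2(i), $\psi_n/N_n\to\psi$ uniformly on bounded sets, and in $C^2$ near $\bar\eta=\lim\eta^\circ$. In particular $\psi'(\bar\eta)=0$. By Lemma S3.2(ii) and $V\ge0$, we have $\liminf\psi_n(\eta_n)/N_n\ge\psi(\infty)$ whenever $\eta_n\to\infty$.

By Lemma S1.1, $\psi''(\bar\eta)>0$ gives stability, and $\psi''(\bar\eta)<0$ gives instability when $m\ge2$.

Suppose that $\psi''(\bar\eta)>0$ and that $\bar\eta$ is the only minimiser of $\psi$ on $[0,\infty]$. For large $n$, $\psi_n$ is then strictly convex on a fixed neighbourhood of $\bar\eta$, and exceeds $\psi_n(\eta^\circ)$ outside it. Its critical point $\eta^\circ$ is thus its only minimiser, and Lemma S1.1 gives global stability.

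*Step 3: constant $m$.* Take $N_n=1$ and $B_\infty=m\big(\exp(-e^{t_m}z)-e^{-z}\big)$. Frullani's formula gives
$$
\psi=v+2m\log\frac{1+e^t}{e^{t_m}+e^t}.
$$
With $\sigma=\tanh((t-t_m)/2)$, this becomes
$$
\psi(t)-\psi(t_m)=v(t)-v(t_m)+2m\log(1+\xi_m\sigma).
$$
The right side is positive for $t\ne t_m$, by (9), (12) and Bernoulli's inequality $(1+\xi_m\sigma)^m\ge1+m\xi_m\sigma$. At $t_m$ we have $\psi_{tt}=v_{tt}-v_t^2/(2m)>0$, by (7). So every constant $m$ is globally stable for large $n$. The instability hypothesis in (a) cannot hold in this case, since $m\varepsilon_n\to0$.

*Step 4: $m\to\infty$.* Take $N_n=1+m\varepsilon_n$, and pass to a subsequence on which
$$
(1,\ m\gamma_n,\ m/n)/N_n\to(\lambda_0,\lambda_1,\lambda_2),\qquad \lambda_0+|\lambda_1|+\lambda_2=1 .
$$
Let $B_*=\mu_1(\cdot,\eta_*)-G_n$. Then $B=B_*+(\eta^\circ-\eta_*)\bar\mu$, where $\bar\mu$ is the average of $\partial_\eta\mu_1$ between $\eta_*$ and $\eta^\circ$. Both $\bar\mu$ and $\mu':=\partial_\eta\mu_1(\cdot,\eta^\circ)$ tend to $-c_1'(\eta_*)ze^{-z}$ in $L^1$ and $L^2$. The equation $\psi_n'(\eta^\circ)=0$ reads
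$$
2m\langle B_*,\mu'\rangle+2m(\eta^\circ-\eta_*)\langle\bar\mu,\mu'\rangle+V'(\eta^\circ)=0 .
$$
By Lemma S3.2(iii), it forces $\eta^\circ-\eta_*=O(\varepsilon_n+1/m)$. Hence $\|B\|=O(\varepsilon_n+1/m)$, which proves (c).

Along a further subsequence, $mB/N_n$ converges in $L^1$ to
$$
B_\infty=\big(\lambda_1K_\rho\Psi'(x)-\tfrac12\lambda_2\dot c^{\,2}z+\lambda_3\big)ze^{-z}
$$
for some real $\lambda_3$. Use the variable $\xi=\tanh(t/2)\in[\xi_0,1]$, where $\xi_0=(p-1)/(p+1)$. For $a>0$,
$$
\int_{\mathbb R}z^ae^{-z}e^{-c_1z}\,dx=\Gamma(a)\Big(\frac{1-\xi}2\Big)^a .
$$
Apply this with $a=1$, $2$ and $1-\rho$; when $\rho=0$, differentiate in $a$ at $a=1$. The term containing $\lambda_3$ is affine in $\xi$, and we obtain
$$
\psi_{\xi\xi}=\lambda_0v_{\xi\xi}-4\tau\big(\alpha\lambda_1(1-\xi)^{-1-\rho}+\beta\lambda_2\big),\qquad \psi_\xi(0)=0. \tag{13}
$$
Since $t=2\xi+O(\xi^3)$, we have $v_{\xi\xi}(0)=4\tau$. Therefore
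$$
\psi_{\xi\xi}(0)=4\tau\,(\lambda_0-\alpha\lambda_1-\beta\lambda_2).
$$
Under the first hypothesis of (a), the bracket is at least $\delta(1-\lambda_0)$, and it equals $1$ if $\lambda_0=1$. So it is positive. Under the second hypothesis it is at most $-\delta(1-\lambda_0)$, which excludes $\lambda_0=1$. So it is negative. This proves (a).

For (b), consider the following functions of $\xi$:
$$
v(\xi)-v(0)-v_\xi(0)\,\xi,\qquad \int_0^\xi(\xi-u)(1-u)^{-1-\rho}\,du .
$$
Both are continuous on $[\xi_0,1]$ and have a positive second derivative at $0$. Both are positive for $\xi\neq0$; for the first, use (9) with $t_0=0$ and $\log(1+x)\le x$. Each therefore lies between two positive multiples of $\xi^2$. Integrating (13) twice gives
$$
\psi(\xi)-\psi(0)\ge\xi^2\big(c(\lambda_0+\lambda_1^-)-C(\lambda_1^++\lambda_2)\big),
$$
with $c,C$ depending only on $\rho$. Choose $\kappa=c/(2C)$. The hypothesis of (b) gives $\lambda_1^++\lambda_2\le\kappa(\lambda_0+\lambda_1^-)$, so the bracket is positive. Step 2 now yields global stability. ∎

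## S5 Optimal Bandwidths in the Fréchet Domain

Let $0<\gamma<1$. In this section $z=x^{-1/\gamma}$, so that $z_n(x)\to z$ locally uniformly for $x>0$, and $x_n\to0$. Define $\ell$ by $n\bar\Phi(\ell)=1$. Then $\ell\sim\sqrt{2\log n}$ and $n\phi(\ell)\sim\ell$. We write bandwidths as $\eta=\theta/\ell$.

**Lemma S5.1.** *Let $\theta_n\to\theta\in[0,\infty]$. For $x>0$ with $x\ne\theta$,*
$$
\mu_j(x,\theta_n/\ell)\to1_{x>\theta}\exp\big(-(1-e^{-j})z\big).
$$
*If all blocks have $\theta_i\le L$, the mean squared error at $x$ has an integrable bound that is uniform in $m$ and in large $n$.*

*Proof.* Suppose $x>\theta+2\epsilon$ with $\epsilon>0$. On the set where $x-\eta u\ge\epsilon$, the factor $z_n(x-\eta u)$ in (3) is bounded and tends to $z$. The complement contributes at most $2n\bar\Phi(\ell(x-\epsilon)/\theta_n)\to0$. Thus $\Lambda_j\to(1-e^{-j})z$, and (6) applies.

If $x<\theta$, take $u=x/\eta$ in (4). This gives $\Lambda_1\ge cn\bar\Phi(\ell x/\theta_n)\to\infty$.

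The mean squared error is at most $1$. For $x\ge4L$ it is, by (4), at most $C\big(z_n(x/2)+n\bar\Phi(\ell x/(2L))\big)$. The first term is $O(x^{-1-\epsilon})$ for some $\epsilon>0$, by Potter's bound. The second is at most $\exp\big(-\ell^2((x/2L)^2-1)/2\big)$, because $e^{u^2/2}\bar\Phi(u)$ decreases. ∎

**Theorem S5.2 (Unequal bandwidths).** *Let $F$ have extreme value index $\gamma\in(0,1)$.*

*(a) For fixed $m$ and $n\to\infty$, the ordered entries of every minimiser of $R$ satisfy (2).*

*(b) Let $m,n\to\infty$ at any relative speed. Then $\min R/a_n\to0$, whereas $\liminf R(h^\circ\mathbf 1)/a_n>0$. For every minimiser of $R$, the empirical distribution function of the numbers $h_i\sqrt{2\log n}/a_n$ tends to $\exp(-x^{-1/\gamma}/e)$ for $x>0$.*

*(c) There is $n_0$ such that $(m,n)$ is unstable for all $n\ge n_0$ and all $m\ge2$.*

*Proof.* (a) Suppose the rescaled bandwidths converge to $(\theta_i)\in[0,\infty]^m$, and put $k(x)=\#\{i:\theta_i<x\}$. By Lemma S5.1, the mean squared error tends almost everywhere to $\mathcal M_{k(x)}(z)$, where
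$$
\mathcal M_k(z)=\Big(\frac kme^{-pz}-e^{-z}\Big)^2+\frac k{m^2}e^{-2pz}\big(e^{p^2z}-1\big).
$$
We used $2p-(1-e^{-2})=p^2$. Fatou's lemma gives $\liminf R/a_n\ge\int_0^\infty\mathcal M_{k(x)}\,dx$. If all $\theta_i$ are finite, dominated convergence shows that $R/a_n$ tends to this integral. Every limit point of minimisers therefore minimises the integral, provided its minimum is attained at finite $\theta_i$.

Now
$$
m^2e^{2pz}(\mathcal M_k-\mathcal M_{k-1})=e^{p^2z}+2(k-1)-2me^{-z/e}.
$$
For $1\le k\le m$, the right side is negative at $z=0$, increases to infinity in $z$, and increases in $k$. Its zeros thus satisfy $\zeta_1>\dots>\zeta_m>0$. For almost every $x$, the only minimising $k$ is $\#\{k:\zeta_k^{-\gamma}<x\}$. This choice is realised exactly when the ordered $\theta_i$ are $\zeta_1^{-\gamma},\dots,\zeta_m^{-\gamma}$.

(b) Suppose the empirical laws of the $\theta_i$ converge to a law $\nu$ on $[0,\infty]$. The variance of the estimator is at most $1/m$. By Lemma S5.1, the mean squared error tends almost everywhere to
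$$
\big(\nu([0,x])e^{-pz}-e^{-z}\big)^2 .
$$
This vanishes exactly when $\nu([0,x])=e^{-z/e}$.

Choose the $\theta_i$ as equally spaced quantiles of that law, truncated at $L$. Dominated convergence gives
$$
\limsup\ \min R/a_n\le\int_L^\infty(e^{-pz}-e^{-z})^2dx,
$$
which tends to $0$ as $L\to\infty$. Fatou's lemma then identifies every limit law $\nu$ of minimisers.

For a common bandwidth, let $m$ be constant or tend to infinity, and let $\lambda=\lim1/m$. The limiting mean squared error is
$$
e^{-2z}+1_{x>\theta}\,e^{-2pz}\big(1-2e^{-z/e}+\lambda(e^{p^2z}-1)\big).
$$
The bracket increases in $z$ and has a single zero $\zeta\in(0,\infty)$. As in (a), the best common value satisfies $\theta_n\to\theta=\zeta^{-\gamma}$. The limiting error is at least $\int_0^\theta e^{-2z}dx>0$.

(c) By passing to subsequences, we may assume $\theta_n\to\theta=\zeta^{-\gamma}$ as above. Since $\psi_n'(\eta^\circ)=0$, it suffices to show that $\mathcal D^2\psi_n(\eta^\circ)<0$. Dropping the term $-2\|\mathcal D\mu_1\|^2$, we have at $\eta^\circ$
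$$
\mathcal D^2\psi_n\le2(m-1)\int\mu_1\mathcal D^2\mu_1\,dx-2m\int G_n\mathcal D^2\mu_1\,dx+\int\mathcal D^2\mu_2\,dx. \tag{14}
$$
Substitute $x=\theta_n(1+r/\ell^2)$. Then $y/h=\ell+r/\ell$, and the range of integration is $r\ge-\ell^2+o(1)$. Put $G(r)=\exp(-e^{-r})$. We claim that
$$
\mu_1\to e^{-p\zeta}G(r)\ \text{ pointwise},\qquad \ell^{-4}\mathcal D^2\mu_j\to e^{-(1-e^{-j})\zeta}\,(G^j)''(r)\ \text{ in }L^1(dr). \tag{15}
$$

*Pointwise convergence.* Fix $r$ and split the block into three groups.

1. Observations with $X\le h/\ell^2$ have $U\ge\ell+(r-o(1))/\ell$. Since $h/\ell^2\to\infty$, all but $o_P(n)$ of the $n$ observations satisfy $|X|\le h/\ell^2$, and these have $U=\ell+(r+o(1))/\ell$. By (5), the group contributes $\ell^{2k}(e^{-r}+o_P(1))$ to $\mathcal D^kS$, for $k=0,1,2$.
2. Observations with $h/\ell^2<X\le h\ell/2$ have $U\ge\ell/3$. Their expected number is at most $\ell^C$, by Potter's bound. They contribute $o_P(1)$.
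3. Observations with $X>h\ell/2=\theta_na_n/2$ have bounded expected number, and contribute $O_P(1)$ to $\mathcal DS$ and $\mathcal D^2S$. As $h/a_n\to0$, their contribution to $S$ differs by $o_P(1)$ from the number of observations above $\theta a_n$. That number is asymptotically Poisson with mean $\zeta$.

Splitting the sums (5) at $U_l=2\ell$ gives $|\mathcal D^kS|\le C\ell^{2k}(S+1)$. Hence
$$
\ell^{-4}|\mathcal D^2P^j|\le Ce^{-S/4}. \tag{16}
$$
Since $(G^j)''=(j^2e^{-2r}-je^{-r})G^j$, the chain rule and bounded convergence give both limits in (15) pointwise and boundedly.

*The left tail.* For $r\le0$ in the range of integration, (4) with $u=\ell+r/\ell$ gives $\Lambda_{1/4}\ge cn\bar\Phi(\ell+r/\ell)\ge ce^{|r|/2}$. By (3) and (16), $\ell^{-4}|\mathcal D^2\mu_j|\le C\exp(-ce^{|r|/2})$, which is integrable.

*The right tail.* For $M>1$, (6) gives
$$
\int_M^\infty\ell^{-4}|\mathcal D^2\mu_j|\,dr\le Cn\ell^{-3}\,\mathbb E\int_{\ell+M/\ell-X/h}^\infty\omega(u)\,du .
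$$
We have $\int_u^\infty\omega\sim u^2\phi(u)$ as $u\to\infty$. The three groups therefore contribute at most $Ce^{-M}+o(1)$, $\ell^Ce^{-\ell^2/8}$ and $C\ell^{-3}$ respectively. This proves (15).

Finally, $G_n\to e^{-\zeta}$ for fixed $r$, while $\int(G^j)''dr=0$ and $\int GG''dr=-\int(G')^2dr=-1/4$. Substituting into (14) gives
$$
\ell^{-2}\mathcal D^2\psi_n(\eta^\circ)\le-\tfrac12(m-1)\,\theta e^{-2p\zeta}+m\cdot o(1).
$$
For $m\ge2$ this is eventually negative. ∎

## S6 Stability and Bias in the Weibull Domain

**Theorem S6.1.** *(a) There is an absolute constant $\gamma_0>0$ with the following property. If $F$ has extreme value index $\gamma\in(-\gamma_0,0)$, then there is $n_0$ such that $(m,n)$ is globally stable for all $n\ge n_0$ and all $m$.*

*(b) If $F$ has extreme value index $\gamma<0$, then $\liminf_{n\to\infty}\inf_{m,\mathbf h}R(\mathbf h)/a_n>0$.*

*Proof.* For fixed $F$ we have $x_n\to-\infty$, and $z_n(x)\to z^{[\gamma]}(x):=(1+\gamma x)_+^{-1/\gamma}$ locally uniformly. Both functions vanish for $x\ge1/|\gamma|$. By Potter's bound and $z_n\le n$, the function $z_n$ grows at most polynomially as $x\to-\infty$, uniformly in large $n$. Hence
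$$
\sup_x|z_n-z^{[\gamma]}|/W_\delta\to0\qquad\text{for every }\delta>0 .
$$

(a) Let $|\gamma|\le1/4$. Potter's bound provides $y_0<y^*$ such that, for large $n$, $x\le0$ and $b_n+a_nx\ge y_0$,
$$
z_n(x)\ge\tfrac13(1+|\gamma x|)^{3/(4|\gamma|)}\ge\tfrac13(1+|x|/4)^3 .
$$
On the rest of $[x_n,0]$ we have $z_n\ge n\bar F(y_0)$ and $|x|^3\le n^{3/4+o(1)}$. So the inequality in (T3) holds for large $n$, with an absolute constant.

Suppose no $\gamma_0$ exists. Then there are pairs $(F_j,q_j)$ with negative indices $\gamma^{(j)}\to0$, each of which fails global stability for infinitely many $n$. Choose increasing failing values $n_j$ so large that the inequality in (T3) holds and
$$
x_{n_j}\le-j,\qquad 1/n_j\le(\gamma^{(j)})^2,\qquad |z_{n_j}-z^{[\gamma^{(j)}]}|\le(\gamma^{(j)})^2\,W_{1/j}.
$$
For $-1\le\gamma<0$ we have the elementary inequality $0\le e^{-x}-z^{[\gamma]}(x)\le|\gamma|x^2e^{-x}$. For fixed $x$ we also have $z^{[\gamma]}(x)=e^{-x}(1+\gamma x^2/2+O(\gamma^2))$.

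Thus (T1)–(T3) hold along $(n_j)$, with $\rho=0$ and $\gamma_{n_j}=\gamma^{(j)}$. Moreover $n_j\gamma_{n_j}\to-\infty$. Theorem S4.1(b) gives global stability for every $m$ once $j$ is large, a contradiction.

(b) Suppose $R/a_n\to0$ along some sequence, and let $\nu_n$ be the empirical law of the $\eta_i$. The mean $\bar\mu_n=\int\mu_1(\cdot,\eta)\,\nu_n(d\eta)$ tends to $\exp(-z^{[\gamma]})$ locally in $L^2$. It is monotone and the limit is continuous, so it converges pointwise.

At $x^*=1/|\gamma|$ the limit equals $1$. Taking $u=x^*/\eta$ in (4) gives
$$
\mu_1(x^*,\eta)\le\exp\Big(-z_n(0)\big(1-e^{-\bar\Phi(x^*/\eta)}\big)\Big).
$$
For each $\epsilon>0$, this is bounded away from $1$ on $\eta\ge\epsilon$. Hence $\nu_n$ converges to the point mass at $0$.

If $\eta_n\to0$, dominated convergence in (3) gives $\Lambda_1\to p$ at $x=0$, and so $\mu_1(0,\eta_n)\to e^{-p}$ by (6). Therefore $\bar\mu_n(0)\to e^{-p}$. The required limit is $e^{-1}$, a contradiction. ∎
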